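\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}_{\mathcal{M}}(\mathcal{T})}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\begin{document}

\title{\bf A short proof of weak consistency for global Fr\'echet
regression from curve data in manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform weak consistency theorem of Torres-Signes, Fr\'{\i}as and
Ruiz-Medina, for global Fr\'echet regression from a stationary bivariate curve
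process in a compact manifold, is proved as stated by one application of the
Cauchy--Schwarz inequality. The proof shows that the summability condition of
that theorem forces the response to be deterministic. A second short proof is
therefore given for random responses. It assumes pointwise laws of large
numbers, a regressor mean lying in the regressor support, and a stable inverse
of the empirical covariance operator, such as a Tikhonov inverse. The loss is
written as the integral, along the candidate curve, of a function on the
compact product of the time interval and the manifold. Uniformity in the
candidate curve, and in regressor values bounded away from the injectivity
radius, then follows from a single estimate. An example in the sphere shows
that stability cannot be omitted: with the Moore--Penrose inverse, consistency
can fail for independent data once the summability condition is removed.
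\end{abstract}

\noindent\emph{Keywords} Fr\'echet functional regression, Riemannian manifold,
stationary curve process, Tikhonov regularization, weak consistency.

\section{Introduction}

Global Fr\'echet regression was introduced by Petersen and M\"uller \cite{PM}
for independent data, with Euclidean regressors and a response in a metric
space. Its predictor is a weighted Fr\'echet mean, with the weights of linear
least squares. Torres-Signes, Fr\'{\i}as and Ruiz-Medina \cite{TFR} extended the
construction to a stationary sequence of pairs of curves in a compact Riemannian
manifold. Their main result, Theorem~1 in \cite{TFR}, asserts weak consistency
of the empirical predictor in the supremum geodesic distance, both pointwise and
uniformly in the regressor value. Related later work on dependent manifold data
concerns local estimators (see, e.g., \cite{RT}, \cite{CL}).

The only earlier proof of that theorem known to us is the one in \cite{TFR},
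which follows the scheme of \cite{PM}. It bounds four families of moments by
curvature comparison, and adapts the consistency of the empirical Fr\'echet mean
curve from \cite{DM}. It then runs two asymptotic equicontinuity arguments, one
in the candidate curve and one in the regressor value, and concludes by weak
convergence and argmax theorems from \cite{VW}.

None of these steps is needed. The summability condition C.1 of \cite{TFR}
requires $\sum_u E[g_0g_u]<\infty$, where $g_u\geq0$ is a squared distance from
the $u$th response to a fixed curve. These moments are not centered, and
$(Eg_0)^2\leq n^{-1}\sum_u E[g_0g_u]$ for every $n$. Hence the support of the
response is a single curve, and both predictors equal that curve. This proves
the whole statement (Theorem~\ref{th1} below).

One would also like a simple proof that applies to random responses. Centering
the moments in C.1 is not enough. The empirical covariance operator has finite
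rank, and if its inverse is taken in the Moore--Penrose sense, the theorem
becomes false when C.1 is replaced by any condition that all independent
identically distributed data satisfy (Proposition~\ref{prop}). We therefore
state explicitly what is required of the inverse and of the mean curve, and
prove consistency without C.1 (Theorem~\ref{th2} and Corollary~\ref{cor}). The
main observation is that the integrand of the loss involves the candidate curve
$z$ only through the point $(t,z(t))$ of the compact space $\cT\times\cM$, and
is affine in the log-mapped regressor value. One uniform law of large numbers
on $\cT\times\cM$ thus replaces both equicontinuity arguments on spaces of
curves. It also controls the empirical mean curve.

Several ingredients of this second proof are known. The passage from pointwise
to uniform laws of large numbers on a compact set is classical (see \cite{An},
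\cite{Ne}), and its short proof is included. The expression of a Fr\'echet loss
through a cross-covariance appears in \cite{BLX}. For local Fr\'echet
regression, it was observed in \cite{GMP} that separation of the theoretical
loss alone suffices, and that the uniform consistency argument of \cite{PM} can
be simplified. The treatment of the inverse is standard regularization theory
(see, e.g., \cite{EHN}).

Section~\ref{prel} fixes the notation, and Section~\ref{model} recalls the
model. The consistency results are stated in Section~\ref{wc} and proved in the
Appendices. Section~\ref{ex} contains the example in the sphere, and
Section~\ref{fin} discusses the scope of the results.

\section{Preliminaries}\label{prel}

Let $\cM\subset\mathbb{R}^{d_0}$ be a compact connected Riemannian submanifold,
with geodesic distance $d$, diameter $D$, and injectivity radius
$\mathrm{inj}_p$ at $p$. Write $\log_pq\in\mathbb{R}^{d_0}$ for the initial
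velocity of a minimizing geodesic from $p$ to $q$ parametrized on $[0,1]$, chosen
measurably when there are several. We use only the following geometric facts
(see, e.g., \cite{Ch}): $|\log_pq|\leq D$, $\exp_p(\log_pq)=q$, and
$(p,q)\mapsto\log_pq$ is continuous on the open set
$\{d(p,q)<\mathrm{inj}_p\}$.

Let $\cT$ be a compact interval of length $|\cT|$. The continuous curves
$\cT\to\cM$ form a complete separable metric space $\cC$ under
$d_\infty(x,y)=\sup_td(x(t),y(t))$. Put $\bH=L^2(\cT;\mathbb{R}^{d_0})$, with
inner product $\langle\cdot,\cdot\rangle$. Its norm and the operator norm are
both written $\|\cdot\|$. For curves $x,y$, the function
$t\mapsto\log_{y(t)}x(t)$ is denoted by $\log_yx\in\bH$.

The Fr\'echet functional mean of a random curve $Z$ is the continuous curve whose
value at each $t$ is the unique minimizer of $p\mapsto E\,d^2(Z(t),p)$. As in the
statement of Theorem~1 in \cite{TFR}, the means and predictors that appear below
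are taken to exist. Empirical minimizers may be any measurable selections, and
outer probability is understood for a supremum that is not measurable.

\section{Fr\'echet regression from stationary curve data}\label{model}

This section recalls the setting of \cite{TFR}, with the same labels for the
conditions.

\subsection{Model assumptions}

Let $\{(X_i,Y_i),\ i\in\mathbb{Z}\}$ be pairs of random curves in $\cC$. Denote
by $\cX$ and $\cY$ the supports of the laws of $X_0$ and $Y_0$, and by $m$ the
Fr\'echet functional mean of $X_0$. Set
\[
V(x)=\log_mx-E\log_mX_0,\qquad V_i=V(X_i),\qquad \cR=E[V_0\otimes V_0].
\]
\begin{itemize}
\item[(i)] $\cM$ is as in Section~\ref{prel}.
\item[(ii)] Its sectional curvature is positive, bounded and smooth.
\item[(iii)] The curves $X_i$, $Y_i$ have square integrable Lipschitz constants,
and their Fr\'echet functional means are Lipschitz.
\item[(iv)] The sequence $(X_i,Y_i)$ is strictly stationary. In mean square,
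$n^{-1}\sum_{i=1}^nV_i\to0$ in $\bH$, and
$n^{-1}\sum_{i=1}^nV_i\otimes V_i\to\cR$ in the Hilbert--Schmidt norm.
\item[(v)] The Fr\'echet functional mean of $Y_0$ is also $m$. Both $\cX$ and
$\cY$ lie in the ball $\{x:d_\infty(x,m)<\rho\}$, where
$\rho=\inf_t\mathrm{inj}_{m(t)}$.
\end{itemize}
For $0\leq r<\rho$, write $\cX_r=\{x\in\cX:d_\infty(x,m)\leq r\}$.

\subsection{Regularized Fr\'echet weights}

Let $\cK$ be a self-adjoint operator on $L^2(\cT)$ with positive eigenvalues and
trace one, acting on $\bH$ coordinatewise. With $\dagger$ denoting the
Moore--Penrose inverse, the conditions on $\cK$ are:
\begin{itemize}
\item[(a)] $\|\sqrt{\cK}\|\leq1$, which already follows from the trace
normalization.
\item[(b)] $J=(\cR^{1/2})^\dagger\sqrt{\cK}$ is defined on all of $\bH$, and
$\|J\|\leq1$.
\end{itemize}
The operator $\sqrt{\cK}\,\cR^{-1}\sqrt{\cK}$ in the weights is then $A=J^*J$.

\begin{remark}
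In \cite{TFR}, (b) is expressed through the semi-inner product defined by
$\cR^{-1}$, together with the inclusion
$\sqrt{\cK}(\bH)\subset\cR^{1/2}(\bH)$. That formulation implies the one above,
which asks for the inclusion only modulo $\ker\cR$. The kernel must be allowed
for, since $\cR^{1/2}(\bH)$ consists of fields tangent to $\cM$ along $m$, and
$\sqrt{\cK}(\bH)$ does not.
\end{remark}

\subsection{Theoretical and empirical loss functions}

Let $\wh m$ minimize $x\mapsto\sum_{i=1}^n\int_\cT d^2(X_i(t),x(t))\,dt$ over
$\cX$, and put
\[
\wh V(x)=\log_{\wh m}x-\frac1n\sum_{j=1}^n\log_{\wh m}X_j,\qquad
\wh V_i=\wh V(X_i),\qquad
\wh\cR=\frac1n\sum_{i=1}^n\wh V_i\otimes\wh V_i.
\]
Both $\|V(x)\|$ and $\|\wh V(x)\|$ are at most $\beta=2D|\cT|^{1/2}$. Let
$\wh A_n=\sqrt{\cK}\,\wh\cR^{-1}\sqrt{\cK}$. Since $\wh\cR$ has finite rank,
$\wh\cR^{-1}$ must stand for a generalized or regularized inverse. The choice is
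not specified in \cite{TFR}, and we leave it free. The loss functions are
\begin{align*}
M(z,x)&=E\Big[\big(1+\langle V(x),AV_0\rangle\big)
\int_\cT d^2(Y_0(t),z(t))\,dt\Big],\\
\wh M_n(z,x)&=\frac1n\sum_{i=1}^n\big(1+\langle\wh V(x),\wh A_n\wh V_i\rangle\big)
\int_\cT d^2(Y_i(t),z(t))\,dt,
\end{align*}
and the predictors at $x\in\cX$ are
\begin{equation}\label{pred}
\wh Y(x)=\operatorname*{arg\,min}_{z\in\cY}M(z,x),\qquad
\wh Y_n(x)=\operatorname*{arg\,min}_{z\in\cY}\wh M_n(z,x).
\end{equation}

\section{Weak consistency of the predictor}\label{wc}

Define the separation gap
\[
\Gamma(x,\varepsilon)=\inf\big\{M(z,x)-M(\wh Y(x),x):\
z\in\cY,\ d_\infty(z,\wh Y(x))>\varepsilon\big\},
\]
and define $\wh\Gamma_n(x,\varepsilon)$ in the same way from $\wh M_n$ and
$\wh Y_n$. Fix $B>0$. The remaining conditions of \cite{TFR} are as follows,
where $x$ always ranges in $\cX$.
\begin{itemize}
\item[A.1] For all $x$ and $\varepsilon>0$, $\Gamma(x,\varepsilon)>0$. Moreover,
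$P(\wh\Gamma_n(x,\varepsilon)\geq\zeta)\to1$ for some $\zeta>0$.
\item[B.1] For all $\varepsilon>0$,
$\inf_{\|\log_mx\|\leq B}\Gamma(x,\varepsilon)>0$. Moreover, for some $\zeta>0$,
\[
P\Big(\inf_{\|\log_{\wh m}x\|\leq B}\wh\Gamma_n(x,\varepsilon)\geq\zeta\Big)\to1.
\]
\item[C.1] For $z\in\cY$ and $g_u=\|\log_mY_u-\log_mz\|^2$, the following series
converge:
\[
\sum_{u\in\mathbb{Z}}E[g_0g_u],\qquad
\sum_{u\in\mathbb{Z}}E\big[g_0g_u\|V_u\|\big],\qquad
\sum_{u\in\mathbb{Z}}E\big[g_0g_u\|V_0\|\|V_u\|\big].
\]
\end{itemize}

\begin{theorem}[Theorem 1 in \cite{TFR}]\label{th1}
Assume \textup{(i)--(v), (a)--(b), A.1} and \textup{C.1}. Then
\begin{equation}\label{pt}
d_\infty\big(\wh Y(x),\wh Y_n(x)\big)=o_P(1)\quad\text{for each }x\in\cX.
\end{equation}
If \textup{B.1} also holds, then
\begin{equation}\label{un}
\sup_{\|\log_mx\|\leq B}d_\infty\big(\wh Y(x),\wh Y_n(x)\big)=o_P(1).
\end{equation}
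\end{theorem}

The proof (see Appendix~\ref{app1}) uses only stationarity and the first series
in C.1, for a single $z$. It is valid for every choice of $\wh\cR^{-1}$, and
shows that $\cY$ has one element. To cover random responses, we replace C.1 by
the following conditions.
\begin{itemize}
\item[D.1] For each $(t,p)\in\cT\times\cM$, the sample means of $d^2(X_i(t),p)$,
$d^2(Y_i(t),p)$ and $d^2(Y_i(t),p)V_i$ converge in probability to their
expectations, the last one in $\bH$.
\item[D.2] $m\in\cX$.
\item[D.3] $\|\wh A_n\|=O_P(1)$, and $\|\wh A_nh-Ah\|=o_P(1)$ for each $h\in\bH$.
\end{itemize}

\begin{remark}
Condition D.1 holds if the three sequences have summable autocovariances, which
is a centered counterpart of C.1. It also holds whenever $(X_i,Y_i)$ is ergodic,
as was assumed in an earlier arXiv version of \cite{TFR}. Since $\wh m$ lies in
the closed set $\cX$, D.2 is necessary for the consistency of $\wh m$, which the
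proof in \cite{TFR} uses. That proof also uses the bound in D.3, although the
bound is not among its hypotheses.
\end{remark}

\begin{theorem}\label{th2}
Assume \textup{(i), (iv), (v), (b)} and \textup{D.1--D.3}. For every $r<\rho$,
\begin{equation}\label{delta}
\Delta_n(r):=\sup_{x\in\cX_r}\ \sup_{z\in\cC}
\big|\wh M_n(z,x)-M(z,x)\big|=o_P(1).
\end{equation}
Consequently, the first part of \textup{A.1} implies \eqref{pt}, and the first
part of \textup{B.1} implies \eqref{un} with $x$ restricted to $\cX_r$. There is
no restriction if $\cX$ lies in a ball about $m$ of radius smaller than $\rho$.
\end{theorem}

The proof (see Appendix~\ref{app2}) compares the integrands of the two losses
uniformly on $\cT\times\cM$. It does not use (ii), (iii), the empirical parts of
A.1 and B.1, or any total boundedness of $\cX$ or $\cY$. The next result, proved
in Appendix~\ref{app3}, shows that D.3 can always be met by choosing the inverse
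suitably.

\begin{corollary}\label{cor}
Assume \textup{(i), (iv), (v), (b), D.1} and \textup{D.2}. There are positive
numbers $\alpha_n\to0$ with $\|\wh\cR-\cR\|=o_P(\alpha_n^2)$. For any such
sequence, the choice $\wh\cR^{-1}:=\wh\cR(\wh\cR+\alpha_nI)^{-2}$ satisfies
\textup{D.3}, so that the conclusions of Theorem~\ref{th2} hold.
\end{corollary}

\section{An example in the sphere}\label{ex}

This section is not used in the proofs of the results above. It explains why
removing C.1 calls for a condition on the inverse.

\begin{proposition}\label{prop}
Take $\wh\cR^{-1}=\wh\cR^\dagger$. There are an operator $\cK$ and independent
identically distributed pairs of curves $(X_i,Y_i)$ in the unit sphere of
$\mathbb{R}^3$ such that \textup{(i)--(v), (a)--(b), A.1, B.1, D.1} and
\textup{D.2} hold, but \eqref{pt} fails.
\end{proposition}

\begin{proof}
\emph{Construction.} On $\ell^2$, let $S=\mathrm{diag}(4^{-k})_{k\geq1}$ and
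$w=(8^{-k})_{k\geq1}$. Put $\sqrt{\cK}=\kappa(S+w\otimes w)$, with $\kappa>0$
chosen so that $\cK$ has trace one. Let $L=4\kappa^2$, $\cT=[0,L]$ and
$c_k(t)=\sin(k\pi t/L)$. Identify $\ell^2$ with $L^2(\cT)$ through the
orthonormal basis $\phi_k=(2/L)^{1/2}c_k$. Let the random functions $\xi_i$ take
the values
\begin{align*}
&\pm c_k &&\text{with probability }16^{-k}\text{ each},\quad k\geq1,\\
&\pm(c_1+64^{-k}c_k)&&\text{with probability }4^{-k}\text{ each},\quad k\geq2,
\end{align*}
and the value $0$ with the remaining probability $7/10$. These values form a
closed set in the supremum norm. Let $\eta_i$ be uniform on $[-1,1]$, with all
the $\xi_i$ and $\eta_i$ independent. With
$\sigma(\theta)=(\sin\theta,0,\cos\theta)$, set $X_i(t)=\sigma(\xi_i(t))$ and
$Y_i(t)=\sigma(\eta_i)$.

\emph{The conditions hold.} For $0\leq a<\pi/2$, the triangle inequality gives
$d^2(\sigma(a),p)+d^2(\sigma(-a),p)\geq2a^2$, with equality only at
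$p=\sigma(0)$. By symmetry of the laws, both Fr\'echet means are therefore
$m\equiv\sigma(0)$. Conditions (i)--(v), (a), D.1 and D.2 are now immediate.
Log-mapped curves at $m$ have only a first coordinate, with which we identify
them. On that coordinate $\cR\geq LS^2$, and on the other two $\cR=0$. Since
$\|w\|\leq1$ and $|\langle w,h\rangle|\leq\|Sh\|$, we have
$\cK\leq4\kappa^2S^2\leq\cR$ on the first coordinate. Douglas' lemma \cite{Do}
states that, for bounded operators, $TT^*\leq UU^*$ implies $T=UJ$ with
$\|J\|\leq1$. This gives (b).

The support $\cY$ consists of the constant curves $\sigma(\theta)$,
$|\theta|\leq1$. By independence, $M(\sigma(\theta),x)=L(\theta^2+1/3)$, so
$\wh Y(x)=m$. The empirical weights
$s_i(x)=1+\langle\wh V(x),\wh A_n\wh V_i\rangle$ have average one, so
\[
\wh M_n(\sigma(\theta),x)=L\big(\theta-\theta_n(x)\big)^2+\text{const},\qquad
\theta_n(x)=\frac1n\sum_{i=1}^ns_i(x)\eta_i.
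\]
Thus $\wh Y_n(x)$ corresponds to the point of $[-1,1]$ nearest to $\theta_n(x)$,
and both gaps $\Gamma$, $\wh\Gamma_n$ are at least $L\varepsilon^2$. This gives
A.1 and B.1.

\emph{Consistency fails.} Take $n=8^k$ and let $k\to\infty$. With probability
tending to one, the sample $\xi_1,\dots,\xi_n$ contains $0$, $c_1$ and
$c_1+64^{-k}c_k$, does not contain $\pm c_k$, and has mean of norm less than
$\frac12(L/2)^{1/2}$. Work on this event. Every nonzero value of $\xi_0$ has norm
at least $(L/2)^{1/2}$, so $0$ is the value nearest to the sample mean, and
$\wh m=m$. Moreover, $\phi_k$ lies in the range of $\wh\cR$, and
$\langle\phi_k,\wh\cR\phi_k\rangle\leq64^{-2k}L/2$. By the Cauchy--Schwarz
inequality, for large $k$,
\[
\langle c_1,\wh A_nc_1\rangle
\geq\frac{\langle\sqrt{\cK}c_1,\phi_k\rangle^2}{\langle\phi_k,\wh\cR\phi_k\rangle}
\geq\frac{\kappa^2\,64^{-k-1}}{64^{-2k}}=\frac{\kappa^2n^2}{64}\geq4n.
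\]
Put $x_0=m$ and $x_1=\sigma\circ c_1$, and choose $i,j$ with $\xi_i=c_1$ and
$\xi_j=0$. Then
\[
s_i(x_1)-s_j(x_1)-s_i(x_0)+s_j(x_0)=\langle c_1,\wh A_nc_1\rangle\geq4n.
\]
So, for some $x\in\{x_0,x_1\}$, one weight has modulus at least $n$. Given the
regressors, $\theta_n(x)$ then has a density bounded by $1/2$, and
$|\theta_n(x)|>1/2$ with conditional probability at least $1/2$. Hence, along
$n=8^k$,
\[
\sum_{l=0}^1P\Big(d_\infty\big(\wh Y(x_l),\wh Y_n(x_l)\big)>\tfrac12\Big)
\geq\tfrac12-o(1),
\]
and \eqref{pt} fails at $x_0$ or at $x_1$.
\end{proof}

\section{Final comments}\label{fin}

Theorem~\ref{th1} is the result of \cite{TFR} with no added hypothesis.
Theorem~\ref{th2} is a version for random responses. It is not a formal
generalization, since D.1--D.3 take the place of C.1, and uniformity is obtained
only away from the injectivity radius. Proposition~\ref{prop} shows that D.3
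cannot be dropped from it. In Corollary~\ref{cor}, the admissible $\alpha_n$
depend on the rate of convergence of $\wh\cR$. An explicit choice would need
quantitative assumptions, and is not attempted here.

\section*{Appendices}
\appendix

\section{Proof of Theorem \ref{th1}}\label{app1}

\begin{proof}
Fix $z\in\cY$. The sequence $g_u$ in C.1 is bounded, stationary and nonnegative.
By the Cauchy--Schwarz inequality,
\[
(Eg_0)^2\leq E\Big(\frac1n\sum_{i=1}^ng_i\Big)^2
=\frac1{n^2}\sum_{i,j=1}^nE[g_0g_{j-i}]
\leq\frac1n\sum_{u\in\mathbb{Z}}E[g_0g_u]\longrightarrow0.
\]
Hence, almost surely, $\log_mY_0=\log_mz$ in $\bH$. Applying $\exp_{m(t)}$ gives
$Y_0(t)=z(t)$ for almost every $t$, and then for every $t$ by continuity. Thus
$\cY=\{z\}$. By \eqref{pred}, $\wh Y_n(x)=z=\wh Y(x)$ for all $n$ and $x$, which
proves \eqref{pt} and \eqref{un}.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{app2}

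\begin{proof}
\emph{Step 1: a uniform law on $Q=\cT\times\cM$.} Let $F_n$, $f_n$, $G_n$ be the
three sample means in D.1, in that order, regarded as functions of $(t,p)\in Q$.
Their expectations $F$, $f$, $G$ are continuous, by bounded convergence. With
$\|\cdot\|_Q$ denoting the supremum norm on $Q$, we claim that
\begin{equation}\label{ulln}
\|F_n-F\|_Q+\|f_n-f\|_Q+\|G_n-G\|_Q=o_P(1).
\end{equation}
The summands of $G_n$ are identically distributed, uniformly bounded and
continuous on $Q$. If $\omega(\delta)$ is the modulus of continuity of the first
summand, and $N$ is a finite $\delta$-net of $Q$, then
\[
E\|G_n-G\|_Q\leq\sum_{(t,p)\in N}E\|G_n(t,p)-G(t,p)\|+2E\omega(\delta).
\]
Let $n\to\infty$ and then $\delta\to0$, using D.1 and bounded convergence. The
same argument applies to $F_n$ and $f_n$.

\medskip
\emph{Step 2: change of base curve.} The function $\Phi(t,p)=F(t,p)-F(t,m(t))$
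is continuous, nonnegative, and zero only when $p=m(t)$. By D.2, $m$ competes in
the minimization defining $\wh m$, so
\begin{equation}\label{mean}
\int_\cT\Phi(t,\wh m(t))\,dt\leq2|\cT|\,\|F_n-F\|_Q=o_P(1).
\end{equation}
Given $r<\rho$ and $\varepsilon>0$, there is a constant $c$ such that
\begin{equation}\label{log}
|\log_pq-\log_{m(t)}q|^2\leq\varepsilon+c\,\Phi(t,p)
\quad\text{whenever }d(m(t),q)\leq r.
\end{equation}
Indeed, the pairs $(m(t),q)$ in question form a compact subset of the open set
on which $\log$ is continuous. So the left side is at most $\varepsilon$ when
$d(p,m(t))$ is less than some $\delta>0$. On the compact set
$\{d(p,m(t))\geq\delta\}$, $\Phi$ is bounded away from zero, while the left side
is at most $4D^2$.

Put $e_n(x)=\|\log_{\wh m}x-\log_mx\|\leq\beta$ and
$\bar e_n=n^{-1}\sum_ie_n(X_i)$. Integrating \eqref{log} with $p=\wh m(t)$ and
$q=x(t)$, and using \eqref{mean}, gives $\sup_{\cX_r}e_n=o_P(1)$. Therefore
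$\limsup_nE\bar e_n\leq\beta P(X_0\notin\cX_r)$, which tends to zero as
$r\uparrow\rho$, by (v). Since
$\|\wh V(x)-V(x)\|\leq e_n(x)+\bar e_n+\|n^{-1}\sum_iV_i\|$, condition (iv) now
yields
\begin{equation}\label{V}
\sup_{x\in\cX_r}\|\wh V(x)-V(x)\|=o_P(1),\qquad
\frac1n\sum_{i=1}^n\|\wh V_i-V_i\|=o_P(1).
\end{equation}

\medskip
\emph{Step 3: comparison of the losses.} Let
$\wh G_n(t,p)=n^{-1}\sum_id^2(Y_i(t),p)\wh V_i$. By Fubini's theorem,
\begin{align*}
M(z,x)&=\int_\cT\Big[f(t,z(t))+\big\langle V(x),AG(t,z(t))\big\rangle\Big]dt,\\
\wh M_n(z,x)&=\int_\cT\Big[f_n(t,z(t))
+\big\langle\wh V(x),\wh A_n\wh G_n(t,z(t))\big\rangle\Big]dt.
\end{align*}
Subtracting the integrands gives
\begin{align*}
\frac{\Delta_n(r)}{|\cT|}\leq{}&\|f_n-f\|_Q
+\|AG\|_Q\sup_{x\in\cX_r}\|\wh V(x)-V(x)\|\\
&+\beta\|\wh A_n\|\,\|\wh G_n-G\|_Q+\beta\|(\wh A_n-A)G\|_Q.
\end{align*}
The first three terms are $o_P(1)$ by \eqref{ulln}, \eqref{V} and D.3, because
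$\|\wh G_n-G_n\|_Q\leq D^2n^{-1}\sum_i\|\wh V_i-V_i\|$. For the last one, take a
finite $\delta$-net $h_1,\dots,h_l$ of the compact set $G(Q)\subset\bH$. Then
\[
\|(\wh A_n-A)G\|_Q\leq\max_j\|(\wh A_n-A)h_j\|+\delta\big(\|\wh A_n\|+1\big).
\]
As $\delta$ is arbitrary, D.3 shows that this term is also $o_P(1)$. This proves
\eqref{delta}.

Finally, $\wh M_n(\wh Y_n(x),x)\leq\wh M_n(\wh Y(x),x)$, so for all $x\in\cX_r$,
\[
M(\wh Y_n(x),x)-M(\wh Y(x),x)\leq2\Delta_n(r).
\]
Hence, for every nonempty $\mathcal{S}\subset\cX_r$ and $\varepsilon>0$,
\[
P\Big(\sup_{x\in\mathcal{S}}d_\infty\big(\wh Y(x),\wh Y_n(x)\big)>\varepsilon\Big)
\leq P\Big(2\Delta_n(r)\geq\inf_{x\in\mathcal{S}}\Gamma(x,\varepsilon)\Big).
\]
The right side tends to zero when the infimum is positive. Under A.1, take
$\mathcal{S}=\{x\}$ and $r=d_\infty(x,m)$. Under B.1, take
$\mathcal{S}=\{x\in\cX_r:\|\log_mx\|\leq B\}$.
\end{proof}

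\section{Proof of Corollary \ref{cor}}\label{app3}

\begin{proof}
Equation \eqref{V} was obtained without D.3. Together with (iv), it gives
\[
\|\wh\cR-\cR\|\leq\frac{2\beta}n\sum_{i=1}^n\|\wh V_i-V_i\|
+\Big\|\frac1n\sum_{i=1}^nV_i\otimes V_i-\cR\Big\|=o_P(1).
\]
The left side is bounded, so its expectation tends to zero. By Markov's
inequality, $\alpha_n=n^{-1}+(E\|\wh\cR-\cR\|)^{1/3}$ is admissible.

Let $\psi_\alpha(\lambda)=\lambda(\lambda+\alpha)^{-2}
=(\lambda+\alpha)^{-1}-\alpha(\lambda+\alpha)^{-2}$. For any admissible sequence,
the resolvent identity gives
\[
\big\|\wh A_n-\sqrt{\cK}\,\psi_{\alpha_n}(\cR)\sqrt{\cK}\big\|
\leq\|\psi_{\alpha_n}(\wh\cR)-\psi_{\alpha_n}(\cR)\|
\leq3\alpha_n^{-2}\|\wh\cR-\cR\|=o_P(1).
\]
By (b), $\sqrt{\cK}-\cR^{1/2}J$ takes values in $\ker\cR$, where
$\psi_\alpha(\cR)$ vanishes. Thus
\[
\sqrt{\cK}\,\psi_\alpha(\cR)\sqrt{\cK}=J^*\cR^2(\cR+\alpha I)^{-2}J.
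\]
This operator has norm at most one. As $\alpha\to0$, the spectral theorem shows
that $\cR^2(\cR+\alpha I)^{-2}$ converges strongly to the projection onto
$(\ker\cR)^\perp$, which contains the range of $J$. The strong limit is therefore
$J^*J=A$, and D.3 follows.
\end{proof}

\end{document}
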